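# The Exact Price of Diagonal Weights in Boosting and its Application to Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

Zheng et al. minimize losses that couple several predictions by bounding the Hessian with a diagonal matrix and calling a weighted regression learner. We determine how much can be gained by choosing the weights better. We consider all algorithms that make $k$ black-box calls, with adaptively chosen positive weights and targets, and output a linear combination of the answers. Take a strictly convex quadratic loss repeated over many groups of examples, and let $\kappa$ be the condition number of its Hessian after the best diagonal scaling. If the squared 1-norm of the target is at most $1+\rho$ times its squared norm, both measured with the true Hessian, then the minimax relative error tends to $\kappa\rho/(\kappa\rho+k)$ as the number of groups grows, even with randomization. If the learner's class is a linear space, the deterministic minimax error is exactly $((\sqrt\kappa-1)/(\sqrt\kappa+1))^{2k}$. One fixed weight vector attains both values. For ranking from preferences alone, we construct classes containing a perfect ranker on which $k$ calls order barely more than half of the pairs correctly.

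## 1 Introduction

Many learning problems, ranking among them, have losses in which the predictions at different examples interact. Zheng et al. [1] extended gradient boosting [2] to such losses while keeping an ordinary weighted least squares learner. They obtain the weights from a diagonal bound on the Hessian, and they point out that the choice of weights affects the rate of convergence. No single diagonal matrix represents the interactions, but one may hope that a well-chosen sequence of them does. In this paper we show that, in the worst case over the learner's class, it does not. For every positive definite Hessian repeated over many groups, we find the exact minimax error in two settings and attain it without ever changing the weights.

With fixed weights, the orders of our upper bounds are known: $1/k$ from greedy approximation [3, 4], and a geometric rate governed by $\sqrt\kappa$ from conjugate gradients or operator splitting [5]. The best fixed diagonal scaling has also been studied [6, 7, 8]. Related lower bounds concern particular splitting methods [9], sparsity [10], weak learners that only guarantee an edge [11], gradient and Euclidean proximal oracles [12, 13], or matrix-vector products [14, 15]. They do not measure the power of exact regression in a metric that the algorithm keeps changing. On a linear class, one such call solves any problem with a diagonal Hessian, however badly conditioned. Our main contribution is lower bounds against this oracle, with exact constants and for each Hessian separately. To our knowledge these are new.

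We then apply the results to QBRank, the ranking method of [1]. When every document is labeled, its diagonal bound is within a factor of two of the best one. With preferences alone, no number of calls fixed in advance suffices, even if one weak learner has zero loss.

## 2 The Limits of Reweighting

We identify a function with its vector of values on $N$ examples and consider

$$\mathcal R(h)=\tfrac12\|h-y\|_H^2,\qquad \|u\|_H^2=u^THu, \tag{1}$$

where $H$ is positive definite and $y\ne0$. The problem is *replicated* if $H=\mathrm{diag}(H_0,\dots,H_0)$ and $y=(y_0,\dots,y_0)$, with $n$ blocks of size $m$. In ranking, a block is a query with $m$ documents.

The class $\mathcal C\subseteq\mathbb R^N$ is closed and is invariant under multiplication by real scalars. A *call* consists of a positive diagonal matrix $W$, a target $r$ and a tolerance $\epsilon\ge0$. The learner answers with some $g\in\mathcal C$ satisfying

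$$\|g-r\|_W^2\le\min_{g'\in\mathcal C}\|g'-r\|_W^2+\epsilon .$$

An *exact* learner always returns a minimizer. A *$k$-call booster* knows $H$ and $y$, but learns about $\mathcal C$ only through $k$ adaptive calls. It outputs any $\hat h$ in the span of the answers. This covers both weightings in [1], all step-size rules, momentum, and refitting of all coefficients. We measure

$$\mathrm{err}(\hat h)=\frac{\mathcal R(\hat h)-\min_{h\in\mathrm{span}(\mathcal C)}\mathcal R(h)}{\mathcal R(0)} .$$

The relevant parameter of the loss is

$$\kappa=\min\{t:\ H\preceq W\preceq tH\text{ for some diagonal }W\}. \tag{2}$$

For a replicated problem, $H$ and $H_0$ have the same $\kappa$.

GENERAL CLASSES. The analysis in [1] uses a 1-norm in which weak learners are normalized by $W$. To compare different weightings, we normalize by the loss itself:

$$\|h\|_{1,H}=\inf\Big\{\sum_j\|g_j\|_H:\ h=\sum_jg_j,\ g_j\in\mathcal C\Big\}.$$

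Assume that, for a known $\rho>0$,

$$\|y\|_{1,H}^2\le(1+\rho)\|y\|_H^2. \tag{3}$$

Algorithm 1 starts with $k$ placeholders equal to $sy$ and replaces them one at a time by weak learners.

---

**Algorithm 1** Boosting with Fixed Weights

let $W$ attain (2), $s=1/(k+\kappa\rho)$ and $e_0=(ks-1)y$
**for** $t=1,\dots,k$
  let $g_t$ be an exact fit to $sy-W^{-1}He_{t-1}$ with weights $W$
  let $e_t=e_{t-1}+g_t-sy$
**end**
output $\hat h=g_1+\dots+g_k$

---

Theorem 1 in the appendix shows that this algorithm has error at most

$$\frac{\kappa\rho}{\kappa\rho+k}, \tag{4}$$

and that on replicated problems, as $n\to\infty$, no booster guarantees less. If regression in the metric $H$ were available, the same algorithm would give $\rho/(\rho+k)$. Matching that guarantee with diagonal weights takes $\kappa$ times as many calls.

The lower bound rests on two kinds of noise that have almost the same variance at every example but whose costs under $H$ differ by almost $\kappa$. Good weak learners carry the cheap noise, and decoys carry the expensive noise. We show that the learner keeps returning decoys, however uneven the weights are.

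LINEAR CLASSES. When $\mathcal C$ is a subspace, we are solving generalized least squares by repeated weighted least squares. Theorem 2 shows that, for replicated problems with $n\ge4k+5$, the best worst-case error of a deterministic booster is exactly

$$q(\kappa)^{2k},\qquad q(\kappa)=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}. \tag{5}$$

For an arbitrary $H$, it determines the deterministic number of calls up to an absolute constant factor.

For randomized boosters we use a second parameter. Let $c$ be the largest $|\alpha^TH_0\beta|$ over vectors $\alpha,\beta$ with disjoint supports and unit $H_0$-norm, and set

$$\kappa_0=\frac{1+c}{1-c}.$$

Theorem 3 gives the lower bound $q(\kappa_0)^{2k}-o(1)$, for a suitable $y$, against randomized boosters whose tolerances are positive, however small. As we show next, $\kappa_0$ is close to $\kappa$ for ranking losses and often equal to it.

## 3 Learning Ranking Functions

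THE OBJECTIVE FUNCTION. On a query whose documents have labels $l_i$ and preferences $i\succ j$, the QBRank loss is

$$\phi(h)=\frac w2\sum_{i\succ j}\max\{0,\tau+h_j-h_i\}^2+\frac{1-w}2\sum_i(l_i-h_i)^2 .$$

Let $0<w<1$ and $\tau>0$. Where all margins are violated, the Hessian is $H_0=wL+(1-w)I$, with $L$ the Laplacian of the preference graph.

Our lower bounds apply to this hinged objective whenever its unconstrained minimizer $h^\circ$ violates every margin strictly. This holds for a single pair with $l_1-l_2<\tau$, and for any graph with suitable real labels. To see why the bounds apply, take the initial guess $h^\circ-\lambda y$ with $\lambda>0$ small, and measure risks from the unconstrained minimum. On the whole initial sublevel set, the objective as a function of the increment equals (1) with target $\lambda y$. Each lower bound below holds for every vector in the span of the answers, including zero, so leaving that set does not help.

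THE QUALITY OF THE WEIGHTS. Let $\Sigma$ range over diagonal sign matrices. Splitting $h$ into the parts on which $\Sigma$ equals $+1$ and $-1$ gives

$$\kappa_0=\max_{\Sigma,\ h\ne0}\ \|\Sigma h\|_{H_0}^2/\|h\|_{H_0}^2 .$$

Sign changes preserve every diagonal norm, so $\kappa_0\le\kappa$. Averaging the inequalities $H_0/\kappa_0\preceq\Sigma H_0\Sigma\preceq\kappa_0H_0$ over $\Sigma$ gives $H_0/\kappa_0\preceq D\preceq\kappa_0H_0$, where $D$ is the diagonal of $H_0$. Thus $\kappa\le\kappa_0^2$ for every loss.

The bound derived in [1], summed over pairs, is $W_Q=2w\,\mathrm{diag}(L)+(1-w)I$. It satisfies

$$H_0\preceq W_Q\preceq2D\preceq2\kappa_0H_0 .$$

Hence $\kappa\le2\kappa_0$ for every preference graph, and $W_Q$ achieves (2) within a factor of two.

If the graph is bipartite, one sign matrix gives $\Sigma H_0\Sigma=2D-H_0$. Then

$$(1+1/\kappa_0)H_0\preceq2D\preceq(1+\kappa_0)H_0,$$

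so $\kappa=\kappa_0$. The optimality of $D$ among fixed scalings in this case is classical [6]. Theorem 3 adds that randomized adaptive reweighting, with positive tolerances, cannot improve on (5).

## 4 Examples

BINARY RELEVANCE. Suppose that half of the $m$ documents are preferred to the other half. Averaging $W$ over the symmetries of the graph shows that a multiple of the identity attains (2). Therefore

$$\kappa=\kappa_0=1+\frac{wm}{1-w}.$$

For $m=20$ and $w=1/2$, the number of calls in (4) is multiplied by $21$. The optimal factor per call in (5) is about $0.41$.

PREFERENCES ONLY. At $w=1$, the loss ignores a constant added to all the scores of a query, but every regression call is affected by it. Such offsets can hide a perfect ranker. Theorem 4 shows that, for any $k$ and enough disjoint pairs, any booster can be held to about $50\%$ correctly ordered training pairs, although a single weak learner has zero loss. A learner that fitted score differences by least squares would reach zero loss in one call. Thus the 1-norm in the convergence theorem of [1] cannot be replaced by one that ignores query offsets, even if the booster is changed.

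## 5 Conclusions and Future Work

For the replicated quadratic problems considered here, the cost of a pointwise regression learner is determined by the best diagonal condition number. In the settings of (4) and (5), adaptive weights do not reduce this cost. Three questions remain: 1) whether randomized boosters on linear classes obey (5) when $\kappa_0<\kappa$; 2) whether positive tolerances are needed in Theorem 3; and 3) how large the cost is for specific classes such as small trees, since our hard classes are constructed for the purpose.

## Appendix: Minimax results

Throughout, $|\cdot|$ is the Euclidean norm, $k\ge1$ and $0<\delta<1$. Boosters are measurable.

### A.1 General classes

**Theorem 1** *(a) Under (3), Algorithm 1 has $\mathrm{err}\le\kappa\rho/(\kappa\rho+k)$.*

*(b) Fix $H_0$, $y_0\neq0$, $\rho$, $k$ and $\delta$, and consider the replicated problem with $n$ sufficiently large. For every randomized $k$-call booster, there are a class satisfying (3) and an exact learner such that, with probability at least $1-\delta$,*

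$$\mathrm{err}\ge\frac{\kappa\rho}{\kappa\rho+k}-\delta .$$

*Proof of (a).* We use the sampling argument of Maurey, Jones and Barron [3]. Take a representation $y=\sum_j u_j$ with nonzero $u_j\in\mathcal C$, and put $B=\sum_j\|u_j\|_H$. Let $b$ equal $Bu_j/\|u_j\|_H$ with probability $\|u_j\|_H/B$. Then $\mathbb Eb=y$ and $\mathbb E\|b-y\|_H^2=B^2-\|y\|_H^2$.

For every $g$,

$$\|e_{t-1}+g-sy\|_H^2\le\|e_{t-1}\|_H^2+2e_{t-1}^TH(g-sy)+\|g-sy\|_W^2,$$

and $g_t$ minimizes the right side over $\mathcal C$. Compare with $g=sb$, take expectations, and let $B$ decrease to $\|y\|_{1,H}$. This gives

$$\|e_t\|_H^2\le\|e_{t-1}\|_H^2+s^2\kappa\rho\|y\|_H^2 .$$

Since $e_0=-s\kappa\rho y$ and $e_k=\hat h-y$, we obtain $\mathrm{err}\le s^2\kappa\rho(\kappa\rho+k)$. ∎

Part (b) needs three lemmas. The first is the standard semidefinite duality for diagonal scaling.

**Lemma 1** *For $0<\kappa'<\kappa$, there are positive definite $m\times m$ matrices $X,Y$ with $X_{jj}<Y_{jj}$ for all $j$ and $\mathrm{tr}(H_0X)>\kappa'\,\mathrm{tr}(H_0Y)$.*

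*Proof.* By minimality of $\kappa$, the affine set $\{(W-H_0,\ \kappa H_0-W):W\text{ diagonal}\}$ contains no pair of positive definite matrices. Separation gives positive semidefinite $X,Y$, not both zero, such that

$$\mathrm{tr}\big(X(W-H_0)\big)+\mathrm{tr}\big(Y(\kappa H_0-W)\big)\le0$$

for all diagonal $W$. So $X$ and $Y$ have equal diagonals, both are nonzero, and $\mathrm{tr}(H_0X)\ge\kappa\,\mathrm{tr}(H_0Y)>0$. Add $tI$ to $X$ and $2tI$ to $Y$, with $t>0$ small. ∎

In the next two lemmas, $X$ is positive definite, $Y$ is positive semidefinite, and $X_{jj}<Y_{jj}$ for all $j$. Write $\mathcal N_X$ for the law on $\mathbb R^{nm}$ with independent $N(y_0,X)$ blocks, and define $\mathcal N_Y$ likewise.

**Lemma 2** *There are $J$ and $p>0$, depending only on $y_0,X,Y,\delta$, with the following property. For every $n\ge J$ and every call $(W,r)$, there are sets $G,E_+,E_-$ with*

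$$\mathcal N_Y(G)\ge1-\delta,\qquad \mathcal N_X(E_\pm)\ge p .$$

*If $b\in G$, $f_\pm\in E_\pm$ and $\alpha\in\mathbb R$, then some $g$ that agrees with $\alpha f_+$ or with $\alpha f_-$ outside $J$ blocks satisfies $\|g-r\|_W\le\|\alpha b-r\|_W$.*

*Proof.* Order the blocks by their largest weight, and call the first $J$ *heavy* and the others *light*. Scale $W$ so that all light weights are at most $1$ and each heavy block has a coordinate of weight at least $1$. Let $I$ contain one such coordinate from each heavy block. With all sums taken over light coordinates, put

$$Q(h)=\sum w_\ell h_\ell^2,\quad \Lambda(h)=\sum w_\ell r_\ell(h_\ell-y_\ell),\quad T=\sum w_\ell,\quad \sigma^2=\sum w_\ell^2r_\ell^2 .$$

Let $b\sim\mathcal N_Y$ and $f\sim\mathcal N_X$. We choose the constants in three steps, with $J$ last.

First, $\Lambda(b)$ and $\Lambda(f)$ are centered Gaussians, with variances at most $\lambda_{\max}(Y)\sigma^2$ and at least $\lambda_{\min}(X)\sigma^2$ respectively. Choose $c_1$, and then $p>0$, so that

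$$\Pr(|\Lambda(b)|\le c_1\sigma)\ge1-\delta/3,\qquad \Pr(\pm\Lambda(f)\ge c_1\sigma)\ge2p. \tag{6}$$

Second, $\mathbb EQ(b)-\mathbb EQ(f)\ge\gamma T$, where $\gamma=\min_j(Y_{jj}-X_{jj})>0$. The blocks are independent and the light weights are at most $1$. Hence both variances are at most $c_2T$, with $c_2$ depending only on $y_0,X,Y$. By Chebyshev's inequality, for $h=b$ and for $h=f$, the event

$$|Q(h)-\mathbb EQ(h)|\le\gamma T/2+\Delta \tag{7}$$

fails with probability at most $c_2/(2\gamma\Delta)$. Choose $\Delta$ to make this at most $\min(p,\delta/3)$.

Third, the coordinates of $b_I$ are independent, with variances at least $\gamma$. Their projection onto a $(J-1)$-dimensional subspace orthogonal to $r_I$ has density at most $(2\pi\gamma)^{-(J-1)/2}$. The volume of a ball of fixed radius decays faster than any exponential in the dimension. So, for $J$ large enough,

$$\mathrm{dist}(b_I,\mathbb Rr_I)^2\ge2\Delta \tag{8}$$

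with probability at least $1-\delta/3$.

Define $G$ by the conditions on $b$ in (6)–(8), and $E_\pm$ by the conditions on $f$ in (6)–(7). Given $\alpha$, take $f=f_+$ if $\alpha\ge0$ and $f=f_-$ otherwise. Let $g$ equal $r$ on the heavy blocks and $\alpha f$ on the light ones. On the light blocks, the squared error of $g$ minus that of $\alpha b$ is

$$\alpha^2\big(Q(f)-Q(b)\big)-2\alpha\big(\Lambda(f)-\Lambda(b)\big)\le2\Delta\alpha^2 .$$

On the heavy blocks $g$ has no error, while $\alpha b$ has squared error at least $2\Delta\alpha^2$ by (8). ∎

**Definition 1** *Draw independent decoys $f_1,\dots,f_P\sim\mathcal N_X$ and, independently, $b_+\sim\mathcal N_Y$. Put $b_-=2y-b_+$. Let $\mathcal C_i$ consist of the vectors that agree with a multiple of $f_i$ outside at most $J$ blocks. Set*

$$\mathcal C_0=\bigcup_{i=1}^P\mathcal C_i,\qquad \mathcal C=\mathcal C_0\cup\mathbb Rb_+\cup\mathbb Rb_- .$$

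This class is a finite union of subspaces. Let $\mathcal A_i$ be an exact learner for $\mathcal C_i$ that depends only on $f_i$. Let $\mathcal A_0$ return the best of their answers, with ties broken by index. The exact learner for $\mathcal C$ returns the answer of $\mathcal A_0$ whenever that answer is optimal in $\mathcal C$.

**Lemma 3** *There are $J$ and $P$, depending only on $y_0,X,Y,k,\delta$, such that for every $n\ge J$ and every booster, all $k$ answers lie in $\mathcal C_0$ with probability at least $1-\delta$.*

*Proof.* Apply Lemma 2 with $\delta/(4k)$. Fix the booster's random choices and run it against $\mathcal A_0$. This run is independent of $b_\pm$. So, with probability at least $1-\delta/2$, both $b_\pm$ lie in the set $G$ of every call.

For each sequence $(i_1,\dots,i_t)$ with $t<k$, consider the call made after the first $t$ calls have been answered by $\mathcal A_{i_1},\dots,\mathcal A_{i_t}$. It is independent of the remaining decoys, of which there are at least $P-k$. The probability that some such call has no decoy in $E_+$, or none in $E_-$, is therefore at most

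$$2kP^k(1-p)^{P-k}.$$

This is below $\delta/2$ for large $P$.

Every call of the run has this form. Outside the two bad events, Lemma 2 shows that no multiple of $b_\pm$ ever beats the answer of $\mathcal A_0$. The run against the learner for $\mathcal C$ is then the same run. ∎

*Proof of Theorem 1(b).* Let $a=y_0^TH_0y_0$. Scale the matrices of Lemma 1 so that $\mathrm{tr}(H_0X)=\kappa'\rho a$, and hence $\mathrm{tr}(H_0Y)<\rho a$. Use Definition 1, with Lemma 3 applied to $\delta/2$. Since $y=(b_++b_-)/2$,

$$\|y\|_{1,H}^2\le\tfrac12\big(\|b_+\|_H^2+\|b_-\|_H^2\big)=\|y\|_H^2+\|b_+-y\|_H^2 .$$

By the law of large numbers, (3) holds with probability tending to one.

If all answers lie in $\mathcal C_0$, then outside at most $kJ$ blocks we have $\hat h=\sum_ic_if_i$, with at most $k$ nonzero coefficients. The $H$-Gram matrix of $y,f_1-y,\dots,f_P-y$, divided by $na$, converges in probability to $\mathrm{diag}(1,\kappa'\rho,\dots,\kappa'\rho)$. The convergence is uniform over deletions of $kJ$ blocks, because the largest contribution of a single block is $o(n)$ in probability. Consequently,

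$$\mathrm{err}\ge(1-o(1))\Big[\Big(1-\sum_ic_i\Big)^2+\kappa'\rho\sum_ic_i^2\Big]\ge(1-o(1))\frac{\kappa'\rho}{\kappa'\rho+k},$$

where we used $\sum_ic_i^2\ge(\sum_ic_i)^2/k$.

Take $\kappa'$ close to $\kappa$ and then $n$ large. Condition (3) and the claimed error bound now hold together with probability at least $1-\delta$. Averaging gives one fixed class with the required property. ∎

### A.2 Linear classes

**Definition 2** *Let $\lambda_1\ge\dots\ge\lambda_N$ be the eigenvalues of $H^{-1}W$. For $1\le j\le N/2$, let $\kappa_j=\inf_W\lambda_j/\lambda_{N+1-j}$, where $W$ ranges over positive diagonal matrices. For larger $j$, let $\kappa_j=1$. In particular, $\kappa_1=\kappa$.*

**Theorem 2** *Fix any $H$ and $y$ in (1). Let the class be a subspace and the learner exact.*

*(a) A deterministic booster with fixed weights attains $\mathrm{err}\le q(\kappa)^{2k}$ in $k$ calls. For any $j\ge1$ and $\kappa'>\kappa_j$, such a booster attains $\mathrm{err}\le q(\kappa')^{2k}$ in $k+2j-2$ calls.*

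*(b) Every deterministic $k$-call booster has $\mathrm{err}\ge q(\kappa_{2k+3})^{2k}$ on some subspace. For a replicated problem with $n\ge4k+5$, we have $\kappa_{2k+3}=\kappa$.*

It follows that the deterministic number of calls needed for error $\varepsilon\in(0,1)$ is, within absolute constant factors,

$$\min_{j\ge1}\Big(j+\frac{\log(1/\varepsilon)}{\log(1/q(\kappa_j)^2)}\Big),$$

where the fraction is zero if $\kappa_j=1$. The treatment of outlying eigenvalues parallels that for conjugate gradients [16]. The lower bound uses a resisting oracle in the sense of [12].

*Proof.* Change coordinates so that $H=I$. We keep the name $W$ for $H^{-1/2}WH^{-1/2}$.

Both parts maintain subspaces $U\subseteq S$, initially $\{0\}$ and $\mathbb R^N$. Here $U$ is the span of the answers, and $U\subseteq\mathcal C\subseteq S$. Put $Z=S\cap U^\perp$, and let $\bar y$ be the projection of $y$ onto $Z$. Then

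$$\min_U\mathcal R-\min_S\mathcal R=|\bar y|^2/2 .$$

For a call $(W,r)$ and $z\in Z$, write

$$\min_{u\in U}\|z+u-r\|_W^2=z^TAz-2v^Tz+\text{const},$$

where $A$ is positive definite on $Z$ and $v\in Z$. The answer has $Z$-component $z$ exactly when

$$z\in\mathcal C\quad\text{and}\quad p:=v-Az\perp\mathcal C. \tag{9}$$

Its $U$-component is determined by $z$. After the call, replace $U$ by $U+\mathbb Rz$ and $S$ by $S\cap p^\perp$. Every subspace between the new $U$ and $S$ gives the same answer. The update removes from $\bar y$ its components along the orthogonal vectors $z$ and $p$.

The matrix $A$ is obtained by compressing $W$ to $S$, inverting, compressing to $Z$, and inverting again. So its spectrum lies between the extreme eigenvalues of $W$. By Cauchy interlacing, after $t$ calls it has lost at most $2t$ of the eigenvalues of $W$ that lie above, or below, any given threshold.

For $K\ge1$, put $\mu=(K+1/K)/2$, and note that $2/(1+\mu)=1-q(K^2)^2$.

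*Upper bound.* Take $K=\sqrt\kappa$, and scale the optimal $W$ so that its spectrum lies in $[1/K,K]$. Then $I+A^2\preceq2\mu A$. If $\bar y\neq0$, call the learner with $r=\bar y+A^{-1}\bar y$. This gives $v=(A+I)\bar y$, so $A(z-\bar y)=\bar y-p$. Therefore

$$|z-\bar y|^2+|\bar y-p|^2\le2\mu\,(z-\bar y)^T(\bar y-p).$$

With $u=z+p$ and $z\perp p$, this reads

$$|u|^2+2(1+\mu)|\bar y|^2\le2(1+\mu)\,\bar y^Tu .$$

Hence $u\ne0$, and the arithmetic-geometric mean inequality gives $(\bar y^Tu)^2/|u|^2\ge2|\bar y|^2/(1+\mu)$. Each call thus multiplies $|\bar y|^2$ by at most $q(\kappa)^2$. Output the projection of $y$ onto $U$.

For the second claim, clip the extreme eigenvalues of a nearly optimal $W$ in Definition 2. This gives $W'=W+E$ with condition number at most $\kappa'$ and $\mathrm{rank}\,E\le2j-2$. By the normal equations, the $W'$-fit $g$ of $r$ is the $W$-fit of $r-W^{-1}E(g-r)$. Fits are linear in the target. So $g$ lies in the span of the $W$-fits of $r$ and of a basis of $W^{-1}\mathrm{range}(E)$, and it can be found by minimizing over that span. After $2j-2$ preliminary calls, each $W'$-fit therefore costs one call. Apply the preceding argument to $W'$.

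*Lower bound.* Let $j=2k+3$ and $K=\sqrt{\kappa_j}$. We may assume $K>1$. Scale the weights of the current call so that $\lambda_j\lambda_{N+1-j}=1$. At most $k-1$ calls have been made, so $A$ has at least five eigenvalues $\ge K$ and at least five eigenvalues $\le1/K$.

If $v=0$, choose $z=p=0$. Otherwise put $x=(A+I)^{-1}v$. In each of the two spectral subspaces, choose a nonzero vector orthogonal to $x,\bar y,Ax,A\bar y$. The matrix $A$ lengthens one of these vectors and shortens the other. So some nonzero combination $u$ of them satisfies $|Au|=|u|$. Scale it so that $u^TAu=|x|^2$. Since $1+\lambda^2\ge2\mu\lambda$ outside $(1/K,K)$,

$$2|u|^2=u^T(I+A^2)u\ge2\mu|x|^2 .$$

Choose $z=x+u$, so that $p=x-Au$. Then $z^Tp=|x|^2-u^TAu=0$, so the update preserves $U\subseteq S$, and (9) holds for every subspace between them. Moreover,

$$\bar y^Tz=\bar y^Tp=\bar y^Tx,\qquad |z|^2=|p|^2\ge(1+\mu)|x|^2 .$$

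The update therefore removes at most the fraction $2/(1+\mu)$ of $|\bar y|^2$. After $k$ calls, take $\mathcal C=S$. All the answers are exact for this class, and $\hat h\in U$. Hence $\mathrm{err}\ge q(\kappa_j)^{2k}$.

Finally, consider a replicated problem with $n\ge2j-1$. In each block, the ratio of the extreme eigenvalues is at least $\kappa$. Let $\theta$ be the $j$-th smallest of the block minima. At least $j$ eigenvalues are $\le\theta$, and at least $n-j+1\ge j$ are $\ge\kappa\theta$. Thus $\kappa_j\ge\kappa$, and the reverse inequality is immediate. ∎

### A.3 Randomized boosters on linear classes

**Theorem 3** *Fix a non-diagonal positive definite $H_0$, and fix $k$ and $\delta$. There are $n$ and $y$ with the following property for $H=\mathrm{diag}(H_0,\dots,H_0)$. For every randomized $k$-call booster that uses positive tolerances, there are a subspace and a randomized learner meeting those tolerances such that $\mathrm{err}\ge q(\kappa_0)^{2k}-\delta$ with probability at least $1-\delta$.*

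Chains and hidden rotations are familiar tools in oracle lower bounds [13, 14]. The additional difficulty here is that a regression answer depends on the whole rotation. We show that it reveals only two matrix-vector products and a determinant factor in the posterior. The next lemma controls that factor.

**Lemma 4** *Let $O$ be a Haar orthogonal $d\times d$ matrix conditioned on its restriction to a subspace $V$ of dimension at most $2k$. Reweight its law by a product of at most $k$ factors $\det(D_1+O^TD_2O)$, each with its own positive definite $D_1,D_2$. Then $\mathbb E(x^TOv)^2\le\varepsilon_{d,k}$ for all unit vectors $x$ and $v\perp V$, where $\varepsilon_{d,k}$ depends only on $d,k$ and tends to zero as $d\to\infty$.*

*Proof.* We may assume $x\perp OV$. Put $d'=d-\dim V$, and write $Ov=x\cos\varphi+x'\sin\varphi$ with $x'\perp x$ a unit vector. Write $O=T_\varphi O'$, where $T_\varphi$ is the rotation by $\varphi$ in the plane of $x$ and $x'$. Before reweighting, $\varphi$ is independent of $(x',O')$ and has density proportional to $\sin^{d'-2}\varphi$ on $[0,\pi]$.

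Fix $(x',O')$. In a basis adapted to the plane, only two rows of $O$ depend on $\varphi$. Every minor of $O$ is thus a trigonometric polynomial of degree at most $2$. By the Cauchy–Binet formula, each determinant factor has degree at most $4$. So the conditional density after reweighting is proportional to $F(\varphi)\sin^{d'-2}\varphi$, where $F>0$ has degree at most $4k$.

For $0<t<1/2$, equivalence of norms on these polynomials gives $\max F\le C(k,t)\int_{|\cos\varphi|\le t}F$. Hence

$$\Pr(|\cos\varphi|>2t)\le\pi C(k,t)\Big(\frac{1-4t^2}{1-t^2}\Big)^{(d'-2)/2}.$$

Let $d\to\infty$ and then $t\to0$. ∎

*Proof of Theorem 3.* Choose $\alpha,\beta$ with disjoint supports, unit $H_0$-norm and $\alpha^TH_0\beta=-c$. Put $\theta=\sqrt{1-c^2}$ and $q=q(\kappa_0)$, so that $q^2=(1-\theta)/(1+\theta)$.

*The class.* Arrange $n=(k+1)d$ blocks in layers $0,\dots,k$. Draw independent Haar orthogonal matrices $O_0,\dots,O_{k-1}$. A member of $\mathcal C$ has free parameters $z_0,\dots,z_k\in\mathbb R^d$. Its value on block $i$ of layer $t$ is $x_{t,i}\alpha+z_{t,i}\beta$, where

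$$x_0=0,\qquad x_{t+1}=s_tO_tz_t,\qquad s_0=\theta^{-1/2},\qquad s_t=1\ \ (t\ge1).$$

Fix a unit vector $v_0\in\mathbb R^d$. Let $y$ equal $v_{0,i}\beta$ on block $i$ of layer $0$, and zero elsewhere. Then $2\mathcal R(0)=1$ and

$$2\mathcal R=|z_0-v_0|^2+\sum_{t=1}^k\big(|x_t|^2-2c\,x_t^Tz_t+|z_t|^2\big).$$

Put $v_{t+1}=O_tv_t$ and $\zeta_t=v_t^Tz_t$. Replacing every $z_t$ by $\zeta_tv_t$ does not increase the risk, so minimization reduces to a scalar chain. To solve it, add a penalty $\gamma\zeta_k^2$ and eliminate $\zeta_k,\dots,\zeta_1$ in turn. Each elimination applies the map $\psi(\gamma)=1-c^2/(1+\gamma)$, which satisfies

$$\frac{\psi(\gamma)-\theta}{\psi(\gamma)+\theta}=q^2\,\frac{\gamma-\theta}{\gamma+\theta}.$$

What remains is $(\zeta_0-1)^2+\psi^{\circ k}(\gamma)\zeta_0^2/\theta$, whose minimum is

$$\frac12\Big(1+q^{2k}\,\frac{\gamma-\theta}{\gamma+\theta}\Big).$$

Taking $\gamma=0$ shows that $\min_{\mathcal C}2\mathcal R=(1-q^{2k})/2$. Taking $\gamma\to\infty$ shows that the minimum subject to $\zeta_k=0$ is $(1+q^{2k})/2$. The minimum subject to a prescribed $\zeta_k$ is a continuous function of $\zeta_k$ that does not depend on $d$.

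An output with $2\mathcal R>1$ already has error at least $q^{2k}$. Every other output has $|z_k|\le1/\theta$. It therefore suffices to show that the projection of $v_k$ onto the span of the returned vectors $z_k$ tends to zero in probability as $d\to\infty$.

*The learner.* Different parameters $z_t$ control disjoint sets of examples, so every regression splits over $t$. For $t<k$, its normal equation has the form

$$D_1z-a+O_t^T(D_2O_tz-b)=0, \tag{10}$$

where the vectors $a,b$ and the positive diagonal matrices $D_1,D_2$ depend only on the call. The learner solves (10) with the right side replaced by an independent vector $\nu$, uniform in the ball of squared radius $\epsilon\lambda_{\min}(D_1)/k$. This increases the squared error by at most $|\nu|^2/\lambda_{\min}(D_1)\le\epsilon/k$. For $t=k$ it solves exactly. The tolerance is therefore always met.

*The posterior.* Fix the booster's random choices, and let $f$ be the density of $\nu$. Given $O_t$ and the call, the returned $z$ has density

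$$\det(D_1+O_t^TD_2O_t)\ f\big(D_1z-a+O_t^T(D_2O_tz-b)\big).$$

Record $z$, then $O_tz$, and then the additional vector $z'=O_t^T(D_2O_tz-b)$. The factor involving $f$ is determined by this record. Let $V_t^s$ be the span of the vectors $z,z'$ recorded for index $t$ in the first $s$ calls. Let $V_k^s$ be the span of the returned vectors $z_k$. All these spaces have dimension at most $2k$.

The likelihood factors over $t$. By Bayes' rule and induction on $s$, the matrices $O_t$ are therefore independent given the record of $s$ calls, and each has a law of the kind in Lemma 4, with $V=V_t^s$.

*One layer per call.* We claim that, for $s\le t\le k$, the projection of $v_t$ onto $V_t^s$ tends to zero in probability, uniformly over boosters. This is trivial for $s=0$.

Assume the claim for $s$, let $t\ge s+1$, and condition on the record of $s$ calls. The space $V_t^{s+1}$ then depends only on $O_t$ (if $t<k$) and on fresh noise. The vector $v_{t-1}$ depends only on $O_0,\dots,O_{t-2}$. So the pair is independent of $O_{t-1}$. By the induction hypothesis, $v_{t-1}=v'+o(1)$ with $v'\perp V_{t-1}^s$. Applying Lemma 4 to an orthonormal basis of $V_t^{s+1}$ bounds the expected squared projection of $O_{t-1}v'$ by $2k\varepsilon_{d,k}$. This proves the claim for $s+1$.

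The case $s=t=k$ is what we needed. Take $d$ large and fix the rotations by averaging. ∎

### A.4 Preferences only

**Theorem 4** *Fix $k$ and $\delta$, and consider $n$ disjoint preference pairs with $w=\tau=1$ and $n$ sufficiently large. For every randomized $k$-call booster, there are a class containing a function of zero loss and an exact learner such that, with probability at least $1-\delta$, the output gives the preferred document a strictly higher score on at most $(1/2+\delta)n$ pairs.*

*Proof.* Use Definition 1 and Lemma 3, the latter with $\delta/2$, taking

$$y_0=(\tfrac12,-\tfrac12),\qquad X=s^2I,\qquad Y=2s^2\mathbf 1\mathbf 1^T .$$

The noise in $b_+$ is constant within each pair. So $b_+$ has margin exactly $1$ on every pair, and zero loss.

With probability at least $1-\delta/2$, the output agrees outside $kJ$ pairs with a combination of at most $k$ decoys. Its margin on each remaining pair is $\sum_ic_i(1+\sqrt2\,s\,\xi_i)$, where the vectors $\xi\in\mathbb R^P$ are standard Gaussian and independent across pairs. For fixed coefficients, at most $k$ of them nonzero, this margin is positive with probability at most $\Phi(\sqrt{k/2}/s)$, where $\Phi$ is the standard normal distribution function.

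Choose $s$ so that this probability is below $1/2+\delta/2$. The numbers $J$ and $P$ do not depend on $n$. The uniform law of large numbers for halfspaces in $\mathbb R^P$ then gives the required bound simultaneously for all such coefficients, with probability tending to one. Fix the class by averaging. ∎
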